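# The Price of Listening for Status Updates Over Unreliable Multiaccess Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that share an unreliable channel keep a sink fresh by taking turns and retrying until they succeed. With one-bit acknowledgments, this scheme keeps every radio on in every slot. We determine how the age of information (AoI) depends on the amount of listening. There are $M$ nodes on a slotted collision channel, a node observes only the acknowledgment bits of the slots in which it is awake, and on average at most $W$ nodes are awake per slot, where $1\le W\le M$.

For identical links with a fixed success probability $p\in(0,1)$, we show that the least AoI over all protocols exceeds $M/(2p)$ by $M/W^2+(M/W)^{1/3}$ slots, up to factors polylogarithmic in $M$. The converse allows collisions, shared randomness, unlimited memory and signaling through the channel. Coming within a bounded number of slots of the turn-taking scheme requires $W=\Omega(M/\ln M)$. Unequal links behave very differently. If the success probabilities are bounded away from zero, and those of two constant fractions of the nodes are separated by a constant, then $W=O(\ln^3M)$ suffices to come within $o(1)$ slots of that scheme.

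## I. Introduction

Monitoring networks connect many battery-powered sensors (*nodes*) to a *sink* that needs their recent state. Freshness is measured by the age of information (AoI), the time-average age of the newest state held by the sink. A sensor spends energy whenever its radio is on, whether to transmit or to receive.

Kaul and Yates [1] compared two ways to share an unreliable channel in such a network. In scheduled access with feedback (SF), operated symmetrically, nodes take turns and each transmits until it is acknowledged. They showed that ALOHA is worse by a factor of about $2e$, and asked whether this gain justifies the complexity of scheduling.

One part of that complexity is listening. Turns have random lengths, so a node finds the start of its own turn by counting the acknowledgments of the others. All $M$ radios are therefore on in every slot. Fixed time division (TDMA) needs only one radio per slot, but on links with success probability $p$ its AoI is larger by a factor of about $2-p$. We study what can be achieved between these extremes, when on average $W$ nodes are awake per slot.

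The paper is organized as follows. Section II discusses earlier work and Section III gives the model. Section IV treats identical links. Theorem 1 determines the excess age for every $1\le W\le M$, up to polylogarithmic factors, and shows that its behavior changes at $W=M^{2/5}$. Theorem 2 shows that the AoI of SF is attainable to first order if and only if $W\to\infty$.

Section V treats networks with many weak and many strong links. Theorem 3 shows that polylogarithmic listening then suffices to match SF. Section VI concludes, and the appendices contain the proofs.

## II. Related Work

The channel model and the AoI of SF are from [1]. Kadota et al. [2] showed that serving the oldest node is optimal for centralized scheduling over identical links. Age-aware random access is studied in [3] and [4]. The protocol of [5] converges to TDMA on an error-free channel, with all nodes following one-bit feedback. Backoff protocols without feedback are optimized in [6], which also gives lower bounds for that setting.

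Energy-constrained updating has been studied for particular mechanisms, including carrier sensing with random sleep times [7] and periodic wake schedules [8]. In contention resolution, channel accesses are counted in [9], and the cost of listening is raised in [10]. The aim there is constant throughput or order-optimal latency. We know of no earlier converse that relates AoI to listening over all protocols.

Our proofs borrow several ideas. Last-come-first-served access with limited sensing comes from stack algorithms for collision resolution [11]. We view nodes as decision trees that read acknowledgment bits, and we fix a small set of these bits, in the spirit of presampling [12]. Appendix C uses a sequential form of Finner's inequality [13], which underlies read-$k$ tail bounds [14]. Concentration and collisions for decision forests are studied in [15] and [16]. The collision inequality that we need, Lemma 2, is proved here.

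## III. Multiaccess Network Model

Nodes $1,\dots,M$ share a slotted channel and a common clock. In each slot a node sleeps, listens or transmits its current state. It is *awake* if it listens or transmits. If node $i$ is the only transmitter, it *updates* the sink with probability $p_i$, independently of the past. A slot with no transmitter or with several transmitters is *wasted* and yields no update.

At the end of slot $t$ the sink broadcasts $B_t=1$ if an update occurred, and $B_t=0$ otherwise. The awake nodes hear this bit without error. Nodes observe nothing else.

A *protocol* gives the action of node $i$ in slot $t$ as an arbitrary function of $i$, $t$, a shared random seed, and the bits that the node has heard. The seed is independent of the channel, and the protocol may depend on $M$ and the $p_i$. In particular, nodes may signal to each other by jamming a slot or leaving it empty.

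Let $W_t$ be the number of nodes awake in slot $t$. The *listening load* is
$$\limsup_{F\to\infty}\frac1F\sum_{t=1}^F \mathbb E W_t .$$

The age $\Delta_i(t)$ starts at $1$, grows at unit rate, and is reset to $1$ by each update of node $i$. The AoI of node $i$ and of the network are
$$\Delta_i=\limsup_{F\to\infty}\frac1F\,\mathbb E\int_0^F\Delta_i(t)\,dt,\qquad \Delta=\frac1M\sum_i\Delta_i .$$
SF has load $M$. By [1], it gives every node the AoI
$$\Delta_{\rm SF}=\frac12\left[1+\sum_j\frac1{p_j}+\frac{\sum_j p_j^{-2}}{\sum_j p_j^{-1}}\right].\tag{1}$$

We write $\Lambda=\ln M$ and take $M$ sufficiently large. Positive constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $p$, or only on $\alpha$ in Theorem 3. They may change from line to line.

## IV. Networks With Identical Links

Let $p_i=p\in(0,1)$ for all $i$, so that $\Delta_{\rm SF}=(M+1+p)/(2p)$. Let $\Delta^*(M,W)$ be the infimum of $\Delta$ over protocols with load at most $W$. Define the *excess age*
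$$\Gamma(M,W)=\Delta^*(M,W)-\frac M{2p}.$$

A simple way to save energy is to form $m=\lceil M/\lfloor W\rfloor\rceil$ groups whose sizes differ by at most one. Each group runs SF on every $m$th slot. A node in a group of size $k$ then has AoI $1+m(k+1-p)/(2p)$, so
$$\Gamma(M,W)\le 1+m/p\lesssim M/W.\tag{2}$$
This scheme is TDMA when $W=1$ and SF when $W=M$. In between, it is far from optimal.

**Theorem 1.** *Fix $p\in(0,1)$. For all sufficiently large $M$ and all $1\le W\le M$,*
$$c\left[\frac{M}{W^2\ln^3M}+\Big(\frac{M}{W\ln M}\Big)^{1/3}\right]\le\Gamma(M,W)\le C\ln^6M\left[\frac M{W^2}+\Big(\frac MW\Big)^{1/3}\right].$$

The lower bound is proved in Appendices A–C and the upper bound in Appendix E.

### A. Observations

For $W=M^{\omega}$ with $0\le\omega\le1$, Theorem 1 gives
$$\Gamma=\begin{cases}M^{1-2\omega+o(1)},&\omega\le 2/5,\\[2pt] M^{(1-\omega)/3+o(1)},&\omega\ge 2/5.\end{cases}$$
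The first listeners are very valuable and later ones much less so. Nevertheless, $\Delta\le\Delta_{\rm SF}+O(1)$ requires $W=\Omega(M/\ln M)$. At that accuracy, the listening done by SF is necessary up to a logarithmic factor.

The protocol of Appendix E explains the two terms, if logarithms are ignored. Every $g$ slots, one node announces the progress of the round by transmitting or staying silent. These announcements add $M/g$ to the age. Between announcements, the number of updates fluctuates by $\sqrt g$, and awake nodes must absorb this fluctuation. This requires $W\ge\sqrt g$. The resulting jitter in update times adds $g^2/(WM)$ to the age. Minimizing $M/g+g^2/(WM)$ over $g\le W^2$ gives the expression in the theorem.

The converse starts from the fact that the acknowledgments look like independent coin tosses except in wasted slots. A protocol with small excess age wastes few slots, so its nodes can tell each other very little.

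### B. Bounded Listening

For fixed $W$, the logarithms in Theorem 1 leave open whether the loss is a constant fraction of the AoI. Appendix D shows that it is.

**Theorem 2.** *Fix $p\in(0,1)$. For every fixed $W\ge1$,*
$$\liminf_{M\to\infty}\Gamma(M,W)/M\ge e^{-CW}.$$
*For budgets $1\le W_M\le M$, we have $\Delta^*(M,W_M)/\Delta_{\rm SF}\to1$ if and only if $W_M\to\infty$.*

## V. Networks With Unequal Links

When links differ, the rate of acknowledgments reveals whether weak or strong nodes are transmitting. The order of useful transmissions can then carry announcements, and no slot has to be wasted.

**Theorem 3.** *Fix $\alpha>0$. Suppose that all $p_i\ge\alpha$ and that, for some $p_0$, at least $\alpha M$ nodes have $p_i\le p_0-\alpha$ and at least $\alpha M$ nodes have $p_i\ge p_0+\alpha$. Then there is a protocol with listening load $O(\ln^3M)$ under which every node has*
$$\Delta_i\le\Delta_{\rm SF}+o(1)\qquad\text{as }M\to\infty.$$

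The proof is in Appendix F. Thus the same goal, matching SF to within a bounded number of slots, needs a nearly linear number of listeners on identical links and only a polylogarithmic number on sufficiently diverse links.

## VI. Conclusions

For identical unreliable links with one-bit acknowledgments, we found the tradeoff between AoI and listening over all protocols, up to polylogarithmic factors. The excess age falls as $M/W^2$ until $W=M^{2/5}$, and as $(M/W)^{1/3}$ afterwards. With many weak and many strong links, polylogarithmic listening suffices to match SF. We have not determined the logarithmic factors, the exact dependence on a fixed $W$, or the transition as the link qualities approach each other.

## Appendix A: Reduction to One Round

Let $T=M/p$ and $n=\lceil T\rceil$. In Appendices A–D, fix a protocol with load at most $W$, and $\varepsilon\in(0,1]$ such that
$$\Delta<1+(1+\varepsilon)T/2.$$
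A bound $\varepsilon\ge\varepsilon_0$ that holds for all such pairs, with $\varepsilon_0\le1$, implies $\Gamma\ge\varepsilon_0T/2$.

**Lemma 1.** *Every protocol has $\Delta\ge1+T/2$, so $\Gamma\ge1$. Moreover, there is a random time $u$, independent of the system, with the following properties. Renumber slots $u+1,\dots,u+n$ as $1,\dots,n$ and call them the window. Let $\mathcal F$ be generated by $u$, the seed and the history before the window. Let $\tau_i$ be the slot of node $i$'s first update in the window, or $\infty$ if there is none. Then:*

*(a) $\mathbb E\sum_{t\le n}W_t\le2Wn$.*

*(b) The expected number of wasted slots in the window is at most $2\varepsilon n$.*

*(c) $\mathbb E\,\#\{i:\tau_i=\infty\}\lesssim M\sqrt\varepsilon$.*

*(d) There are $\mathcal F$-measurable $e_i$ with $\sum_i\mathbb E(\min\{\tau_i,T\}-e_i)^2\lesssim\varepsilon M^3$.*

*(e) The expected number of updates in slots $t\le T/2$ that are not their node's first in the window is $O(\varepsilon M)$.*

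*Proof.* For each node, cut $[0,F]$ at its updates. Let $Z$ range over the lengths of the resulting intervals of all nodes, including a last interval that may be empty. Then $\sum Z=MF$, and the total area under the functions $\Delta_i(t)-1$ is $\sum Z^2/2$.

If $N_0$ slots are wasted, the expected number of intervals is $p(F-\mathbb EN_0)+M$. Since $pT=M$,
$$\mathbb E\sum Z^2=TMF+TM\,\mathbb EN_0+\mathbb E\sum(Z-T)^2-T^2M .$$
This proves $\Delta\ge1+T/2$. It also shows that, for large $F$,
$$\mathbb EN_0\le\varepsilon F,\qquad \mathbb E\sum(Z-T)^2\le\varepsilon TMF.\tag{3}$$

Take $F$ large and $u$ uniform on $\{0,\dots,F-n-1\}$. Each slot lies in at most $n$ windows, which gives (a) and (b).

An interval of length $Z$ contains at most $|Z-T|$ start times for which its node has no update in the window. Cauchy–Schwarz and (3) give (c).

For (d), let $a_i$ be the time from the start of node $i$'s current interval to $u$, and put $e_i=\max\{T-a_i,0\}$. If that interval has length $Z$, then
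$$|\min\{\tau_i,T\}-e_i|\le\min\{|Z-T|,T\}.$$
The interval contains at most $Z$ start times, and $Z\min\{|Z-T|,T\}^2\le2T(Z-T)^2$. Now apply (3).

An update counted in (e) ends an interval with $Z\le T/2$. By (3), the expected number of such intervals is at most $4\varepsilon MF/T$. Each is counted in at most $n$ windows. ∎

**Arbitrary acknowledgment strings.** Given $\mathcal F$, we may feed the nodes any string $b\in\{0,1\}^n$, whether or not the channel could produce it. Let $A_t(b)$ be the set of nodes awake in slot $t$. It depends only on $b_1,\dots,b_{t-1}$, and $W_t=|A_t|$. Let $\tau_i(b)$ be the first $t$ at which node $i$ transmits and $b_t=1$, or $\infty$ if there is none. On the true string $B$, this agrees with Lemma 1. We will repeatedly use the following fact.

> **Locality.** If $i\notin A_t(b)$, then flipping $b_t$ changes neither the actions of node $i$ nor $\tau_i$.

**Pinning.** Mark each node with probability $\rho=1/(64W)$, independently of everything else. A slot is *pinned* if a marked node is awake in it, and *free* otherwise. Let $\mathcal G$ be generated by $\mathcal F$, the marks, the pinned slots and their bits. By locality, the strings that produce a given set of pinned slots and bits form a subcube in which the free bits are arbitrary.

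Let $P$ be the law of $B$ given $\mathcal G$, and let $p_t=P(B_t=1\mid B_1,\dots,B_{t-1})$. Let $Q_q$ be the law on the same subcube with independent Bernoulli$(q)$ free bits. We write $E_P$ and $E_q$ for expectations under these laws, and $\mathbb E$ for the overall expectation.

Given $\mathcal F$ and the preceding bits, $B_t$ is $0$ in a wasted slot and Bernoulli$(p)$ in any other slot. So the relative entropy of the law of $B$ given $\mathcal F$, with respect to Bernoulli$(p)^n$, is $\ln\frac1{1-p}$ times the conditional expected number of wasted slots. By the chain rule, conditioning both laws on the subcube does not increase the relative entropy on average. Lemma 1(b), the chain rule in time order, and Pinsker's inequality give
$$\mathbb E\,\mathrm{KL}(P\|Q_p)\lesssim\varepsilon n,\qquad \mathbb E\sum_{t\text{ free}}(p_t-p)^2\lesssim\varepsilon n.\tag{4}$$

Given $\mathcal F$ and $B$, slot $t$ is free with probability $(1-\rho)^{W_t}$. Put $D=640W\Lambda$, and let $\mathcal E$ be the event that $W_t\le D$ in every free slot. Then
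$$\mathbb E\,\#\{\text{pinned slots}\}\le n/32,\qquad \Pr(\mathcal E^c)\le nM^{-10}.\tag{5}$$

Finally, let $q=p-\theta$ with $0<\theta\le p/2$. We have
$$E_P\sum_t B_t-E_q\sum_t b_t=E_P\sum_{t\text{ free}}(p_t-q),$$
and $\mathbb E\sum_tB_t\le pn\le M+1$. By (4), (5) and Cauchy–Schwarz,
$$\mathbb E\,E_q\Big[M-\sum_tb_t\Big]\ge\frac{\theta n}2-Cn\sqrt\varepsilon-1.\tag{6}$$

## Appendix B: The Inverse-Square Lower Bound

Call node $i$ *served* by $b$ if $\tau_i(b)$ is finite and differs from every other $\tau_j(b)$. Let $H(b)$ be the number of unserved nodes. Always $H(b)\ge M-\sum_tb_t$, so (6) makes $H$ large under $Q_q$. On the true string the finite $\tau_i$ are distinct, so $\mathbb EH(B)\lesssim M\sqrt\varepsilon$. The next lemma limits how far apart these two values can be.

**Lemma 2.** *For $q\in[p/2,p]$,*
$$E_qH\le4E_PH+2+C\Lambda\,E_P\sum_{t\text{ free}}W_t(p_t-q)^2 .$$

*Proof.* A nonempty set $K$ of nodes is a *cluster* if $K=\{i:\tau_i=t\}$ for some $t\le n$. Reveal the bits in time order. Let $h_K$ be the conditional $Q_q$-probability that $K$ is a cluster, and let $x_i=1-h_{\{i\}}$. With $\kappa=1/(5\Lambda)$, define
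$$\Phi=\sum_i(x_i+x_i^2)+\kappa\sum_{|K|\ge2}\frac{h_K\ln h_K}{|K|}.$$
Terms with $h_K=0$ are omitted throughout.

For $y\in[0,1]$, integers $k\ge1$ and $j\in\{1,2\}$, we have
$$y|\ln y|^j\le(5k\Lambda)^j(y+M^{-5k}),\qquad \sum_{K\ne\emptyset}|K|M^{-5|K|}\le\frac1M.\tag{7}$$
The first bound holds because $y|\ln y|^j$ increases on $[0,M^{-5k}]$. Also $\sum_{|K|\ge2}h_K\le\frac12\sum_ix_i$. Hence $\Phi\ge\frac12E_qH-1$ at the start, while $\Phi=2H$ at the end.

Revealing a pinned bit does not change $\Phi$. It therefore suffices to show that, under $P$, the conditional mean increment at a free slot $t$ is at least $-C\Lambda W_t(p_t-q)^2$.

Fix the preceding bits and put $A=A_t$. If $A$ is empty, nothing changes, so assume it is not. Revealing $b_t$ changes $h_K$ to $h_K+(b_t-q)d_K$ for some $d_K$, and the new value is at most $Ch_K$. By Taylor's theorem, the increment of $\Phi$ is at least $(b_t-q)G+cV$, where
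$$G=-\sum_i(1+2x_i)d_{\{i\}}+\kappa\sum_{|K|\ge2}d_K\frac{1+\ln h_K}{|K|},$$
$$V=\sum_id_{\{i\}}^2+\kappa\sum_{|K|\ge2}\frac{d_K^2}{|K|h_K}.$$
Its conditional mean is at least $(p_t-q)G+cV$. So the lemma follows from
$$G^2\lesssim\Lambda|A|V.\tag{8}$$

To prove (8), write $K=J\cup S$ with $J=K\setminus A$ and $S=K\cap A$. For nonempty $J$ disjoint from $A$, put $\bar h_J=\sum_{S\subseteq A}h_{J\cup S}$. This is the probability that $J$ is a cluster when the nodes of $A$ are ignored. By locality, it is unaffected by $b_t$. Since each node lies in at most one cluster, we obtain
$$\sum_{S\subseteq A}d_{J\cup S}=0,\qquad \sum_K|K\cap A|\,h_K\le|A|,\qquad\sum_J\bar h_J\le M.\tag{9}$$

*The first sum in $G$.* Nodes in $A$ contribute at most $3\sqrt{|A|V}$ in absolute value. For $i\notin A$, (9) gives $|d_{\{i\}}|\le\sum_{S\ne\emptyset}|d_{\{i\}\cup S}|$. The sets $K=\{i\}\cup S$ that occur here are distinct and satisfy $|K|\le2|S|$. By Cauchy–Schwarz and (9), these nodes contribute at most $3\sqrt{2|A|V/\kappa}$. Both bounds agree with (8).

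*The second sum in $G$.* Let $\gamma_J=(1+\ln\bar h_J)/|J|$ if $|J|\ge2$, and $\gamma_J=0$ otherwise. By (9), we may replace $(1+\ln h_K)/|K|$ in this sum by
$$w_K=\frac{1+\ln h_K}{|K|}-\gamma_J .$$
By Cauchy–Schwarz, $(\kappa\sum d_Kw_K)^2\le\kappa V\sum|K|h_Kw_K^2$. It remains to show that
$$\sum_{|K|\ge2}|K|h_Kw_K^2\lesssim\Lambda^2|A|.\tag{10}$$

If $|J|\le1$, then $|K|\le2|S|$. By (7), the term is $O(\Lambda^2|K|(h_K+M^{-5|K|}))$. These terms sum to $O(\Lambda^2|A|)$.

If $|J|\ge2$, then $|K|w_K=\ln(h_K/\bar h_J)-|S|\gamma_J$, so
$$|K|h_Kw_K^2\le\frac{2h_K}{|K|}\ln^2\frac{h_K}{\bar h_J}+2|S|h_K\gamma_J^2 .\tag{11}$$
Consider the first term on the right. For $S\ne\emptyset$, (7) with $k=|S|$ bounds it by $C\Lambda^2|S|(h_K+\bar h_JM^{-5|S|})$. For $S=\emptyset$, the inequality $y\ln^2y\le1-y$ bounds it by $\bar h_J-h_J$. By (7) and (9), the total is $O(\Lambda^2|A|)$.

Consider the second term. If $\bar h_J\ge M^{-5|J|}$, then $\gamma_J^2\lesssim\Lambda^2$, and (9) bounds the total over such $J$ by $C\Lambda^2|A|$. For any other $J$, the sum over $S$ is at most $2|A|\bar h_J\gamma_J^2\lesssim|A|\Lambda^2M^{-5|J|}$. Summing over $J$ proves (10). ∎

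Now average Lemma 2 over $\mathcal G$. By (4), (5) and Lemma 1(a),
$$\mathbb E\sum_{t\text{ free}}W_t(p_t-q)^2\lesssim D\varepsilon n+1+\theta^2Wn .$$
Combining this with (6) and Lemma 1(c) gives
$$\theta\le C\left(\sqrt\varepsilon+\Lambda^2W\varepsilon+\Lambda W\theta^2+\Lambda/n\right).$$
Suppose $W\le\sqrt M$, and take $\theta=c/(\Lambda W)$ with $c$ small. The last two terms then contribute at most $\theta/2$. Hence $\varepsilon\gtrsim1/(\Lambda^3W^2)$, and
$$\Gamma\gtrsim \frac{M}{\Lambda^3W^2}.$$
For $W>\sqrt M$, this bound follows from $\Gamma\ge1$.

## Appendix C: The Cube-Root Lower Bound

Put $g=\lceil(DM^2)^{1/3}\rceil$ and $m=\lfloor T/(2g)\rfloor$. If $m=0$, then $M/D\lesssim1$ and the desired bound follows from $\Gamma\ge1$. Assume $m\ge1$, so that $m\ge T/(4g)$.

Split the first $mg$ slots into blocks of length $g$. Define the tent functions
$$\psi_k(t)=\max\{0,\min\{t-(k-1)g,\;kg-t\}\},\qquad 1\le k\le m,$$
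and let $\Psi=(\psi_1,\dots,\psi_m)$, with $\Psi(\infty)=0$. In the $\ell_1$ norm, $\|\Psi(t)\|\le g$ and $\|\Psi(t)-\Psi(t')\|\le|t-t'|$. Also $\Psi(t)=0$ for $t\ge T/2$. We estimate the fluctuations of
$$X=\sum_tb_t\Psi(t)$$
in two ways.

Let $r=\eta g^{3/2}/D$, where the constant $\eta$ is chosen below. Put $v_i=\Psi(\tau_i)-\Psi(e_i)$ if this vector has norm at most $r$, and $v_i=0$ otherwise. Define
$$y_i=\frac{\|v_i\|^2}{r^2},\qquad Y=\sum_i(v_i-E_pv_i),\qquad\mu=\sum_i\big(\Psi(e_i)+E_pv_i\big).$$
The vector $\mu$ is $\mathcal G$-measurable. On the true string, $X-\mu-Y$ consists of the contributions of repeated updates and the discarded vectors. Lemma 1(d) and (e) give
$$\mathbb E\|X-\mu-Y\|\lesssim\varepsilon Mg+\frac{\varepsilon M^3}r,\qquad\mathbb E\sum_iy_i\lesssim\frac{\varepsilon M^3}{r^2}.\tag{12}$$
We will use the Donsker–Varadhan inequality
$$E_Pf\le\mathrm{KL}(P\|Q_p)+\ln E_pe^f.\tag{13}$$

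**The channel makes $X$ fluctuate.** Call a block *open* if at least half of its slots are free. By (5), the expected number of open blocks is at least $m/2$.

Under $Q_p$, the coordinates of $X$ are independent. For an open block, $X_k$ is a sum of independent terms bounded by $g$, with total variance at least $cg^3$. By the Berry–Esseen theorem, $|X_k-\mu_k|\ge cg^{3/2}$ with probability at least $1/2$. Thus
$$E_p\exp\big(-g^{-3/2}|X_k-\mu_k|\big)\le e^{-c_1}$$
for a constant $c_1>0$. Applying (13) to $f=-g^{-3/2}\|X-\mu\|$ and using (4), we get
$$g^{-3/2}\,\mathbb E\|X-\mu\|\ge c_1m/2-C\varepsilon M.\tag{14}$$

**Limited listening makes $Y$ concentrate.** For $\sigma\in\{-1,1\}^m$, put
$$R_i=\exp\Big(\frac{\sigma\cdot(v_i-E_pv_i)}{2r}-y_i\Big).$$
The variable $z=\sigma\cdot v_i/(2r)$ satisfies $|z|\le1/2$ and $z^2\le y_i$. Since $e^{z-z^2}\le1+z$ in this range, $E_pR_i\le1$.

Consider the process
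$$\mathbf 1\{W_{t'}\le D\text{ for all free }t'\le t\}\;\prod_iE_p[R_i\mid b_1,\dots,b_t]^{1/D}.$$
At a free slot $t$, only the factors with $i\in A_t$ change, by locality. If $|A_t|\le D$, Hölder's inequality shows that the product does not increase in conditional mean. The indicator is determined before $b_t$ is revealed. So the process is a $Q_p$-supermartingale, and it starts at a value of at most $1$.

Summing over $\sigma$ gives
$$E_p[\mathbf 1_{\mathcal E}\,e^f]\le2^m,\qquad\text{where } f=\frac{\|Y\|}{2rD}-\frac1D\sum_iy_i .$$
Apply (13) to $f\mathbf 1_{\mathcal E}$. On $\mathcal E^c$, use $f\le M$ and (5). We obtain $\mathbb Ef\le2m+C\varepsilon M$. Together with (12) and $g^3\ge DM^2$, this yields
$$g^{-3/2}\,\mathbb E\|X-\mu\|\le4\eta m+C(1+\eta+1/\eta)\,\varepsilon M.\tag{15}$$

Take $\eta=c_1/16$. Comparing (14) and (15) gives $\varepsilon M\gtrsim m$. Hence $\Gamma\gtrsim(M/(W\Lambda))^{1/3}$. With Appendix B, this proves the lower bound of Theorem 1. ∎

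## Appendix D: Proof of Theorem 2

Fix $W$ and an integer $L$. Redefine $\tau_i$ to be $\infty$ if node $i$ is awake in more than $L$ slots up to and including $\tau_i$. Let $U$ count the nodes with $\tau_i=\infty$. Let $N$ count those that share a finite $\tau_i$ with another node. Let $\ell_i$ be the smaller of $L$ and the number of slots in which node $i$ is awake, and put $\ell=\sum_i\ell_i$.

On the true string, $N=0$, $\mathbb E\ell\le2Wn$ and $\mathbb EU\lesssim n(\sqrt\varepsilon+W/L)$.

**From $P$ to $Q_p$.** Suppose that flipping $b_t$ always changes a function $f$ by at most $aW_t$. Summing the increments of $E_p[f\mid b_1,\dots,b_t]$ under $P$ gives
$$\mathbb E|E_pf-E_Pf|\le a\,\mathbb E\sum_{t\text{ free}}W_t|p_t-p|\lesssim aWn\sqrt\varepsilon .$$
The last step uses (4) and
$$\mathbb E\sum_{t\text{ free}}W_t^2=\mathbb E\sum_tW_t^2(1-\rho)^{W_t}\le2Wn/\rho.$$
By locality, we may take $a=1,2,L$ for $U,N,\ell$ respectively. Therefore
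$$\mathbb EE_pU\lesssim nW(\sqrt\varepsilon+1/L),\qquad\mathbb EE_pN\lesssim nW\sqrt\varepsilon,\qquad\mathbb EE_p\ell\lesssim nW(1+L\sqrt\varepsilon).$$

**From $Q_p$ to $Q_q$.** The first $\ell_i$ bits heard by node $i$ determine $\tau_i$. The relative entropy of their law under $Q_p$, with respect to their law under $Q_q$, is at most $C\theta^2E_p\ell_i$. For any two laws and any event $\mathcal A$, the Hellinger bound gives $Q'(\mathcal A)\le2Q(\mathcal A)+2\mathrm{KL}(Q\|Q')$. Hence
$$E_qU\le2E_pU+C\theta^2E_p\ell .$$

A sample of $Q_q$ becomes a sample of $Q_p$ if each free $0$ is independently changed to $1$ with probability $\theta/(1-q)$. Two nodes that share a finite $\tau$ have heard at most $2L$ bits by that time. These bits all remain unchanged with probability at least $e^{-C\theta L}$. Hence $E_qN\le e^{C\theta L}E_pN$.

Since $U+N\ge M-\sum_tb_t$, inequality (6) now gives
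$$\theta\lesssim\frac1n+\frac WL+\theta^2W(1+L\sqrt\varepsilon)+e^{C\theta L}W\sqrt\varepsilon .$$
Take $\theta=c/W$ with $c$ small, then $L=\lceil C'W^2\rceil$ with $C'$ large, and then $M$ large. Either $\sqrt\varepsilon>1/L$, or the first three terms contribute at most $\theta/2$. In both cases $\varepsilon\ge e^{-CW}$.

This proves the first claim. If $W_M$ has a bounded subsequence, the first claim rules out convergence of the ratio to $1$. If $W_M\to\infty$, convergence follows from (2) and $\Gamma\ge1$. ∎

## Appendix E: The Upper Bound in Theorem 1

Both of our protocols restart every $F$ slots, where $M^3\le F\le2M^3$. These *epochs* are independent. Each is *good*, in a sense specified for each protocol, with probability at least $1-M^{-10}$. What nodes do in a bad epoch is immaterial, and such epochs add at most $M^{-9}$ to the load.

**Lemma 3.** *Let $cM\le T'\le CM$. Suppose that in a good epoch node $i$ has $F/T'+O(\sqrt{M\Lambda})$ updates, and that they cut the epoch into pieces of length $O(M)$. Let $Z$ range over the times between its consecutive updates within the epoch. Then*
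$$\Delta_i\le1+\frac{T'}2+\frac1{2F}\,\mathbb E\Big[\mathbf 1_{\rm good}\sum(Z-T')^2\Big]+o(1).$$

*Proof.* If an epoch is immediately preceded by exactly $k$ consecutive bad epochs, the age in it is $O((k+1)F)$. So epochs that are bad, or follow a bad one, contribute $O(FM^{-10})$ to the AoI.

In any other epoch, the area under $\Delta_i(t)-1$ is $\sum Z^2/2+O(M^2)$. Sum the identity $Z^2=2T'Z-T'^2+(Z-T')^2$ to get
$$\sum Z^2\le T'F+O(M^2\sqrt{M\Lambda})+\sum(Z-T')^2 .$$
Dividing by $2F$ proves the lemma. ∎

**Frames and beacons.** In each epoch, number *jobs* $1,2,\dots$ and assign them cyclically to the nodes. A job is finished by one update of its node. The epoch consists of *frames*, each with $\beta=O(\Lambda^2)$ beacon slots followed by $g$ data slots. The integer parameters $g$ and $s$ will satisfy
$$\Lambda^4/2\le g\le M,\qquad1\le s\le2\sqrt g .$$

The *pointer* is the number of jobs finished before the frame. Node 1 is always awake, so it knows the pointer, and it announces it in binary in the beacon. To send a 1, it transmits in $\lceil C\Lambda\rceil$ consecutive slots. To send a 0, it stays silent for that long. Listeners decode a 1 if they hear any acknowledgment. We ignore the resulting extra updates of node 1, which only reduce its age.

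**Data slots.** Within a frame, renumber the jobs beyond the pointer as $1,2,\dots$. Put $a=\lceil C_1\Lambda\sqrt g\rceil$ with $C_1$ large, and $J=\lfloor pg\rfloor-a$. Only jobs $j\le J+3a$ take part. Since $a=o(g)$, we have $J+3a<g\le M$, so these jobs belong to distinct nodes.

- Job $j$ is a *sleeper* if $j\le J$ and $s\nmid j$. It wakes at data slot $\lceil j/p\rceil$ and stays awake until it is finished. These wake times are distinct.
- Every other participating job is a *watcher*, and is awake in all data slots of the frame.
- In each slot, the most recently woken unfinished sleeper transmits. If there is none, the lowest-numbered unfinished watcher transmits.

A sleeper can follow this rule by counting the unfinished sleepers that woke after it. The count rises at publicly known times and, while positive, falls at each acknowledgment. The watchers can follow the entire frame.

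**Finding the right frame.** Suppose a node reads a beacon and finds its next job $x$ places beyond the pointer. It next reads a beacon $\max\{1,\lfloor x/g\rfloor\}$ frames later. At most $g$ jobs finish per frame, so the node misses no frame in which it takes part. All nodes read the first beacon of an epoch.

**Good epochs.** Let $\xi_t$ be independent Bernoulli$(p)$ variables that indicate whether a lone transmission in slot $t$ succeeds. Call an epoch good if each beacon bit contains a slot with $\xi_t=1$, and every run of $\ell$ consecutive data slots in the epoch satisfies
$$\Big|\sum\xi_t-p\ell\Big|\le3\sqrt{\ell\Lambda}.\tag{16}$$
Hoeffding's inequality and a union bound give probability at least $1-M^{-10}$. Consider a frame of a good epoch, and assume inductively that the finished jobs form an initial segment at its start.

*No data slot is idle.* If $t$ were the first idle slot, all watchers and all sleepers $j\le pt$ would be finished. That is at least $pt+2a-1$ jobs, contrary to (16).

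*Few sleepers are awake.* During any $\ell$ slots, at most $(1-1/s)p\ell+2$ sleepers wake. While some sleeper is awake, every success goes to a sleeper. So the number of awake sleepers is at most
$$3+\max_{\ell\ge0}\big(3\sqrt{\ell\Lambda}-p\ell/s\big)\lesssim s\Lambda.\tag{17}$$

*The induction continues.* At least $a/p-1$ slots follow the last wake time, and they contain at least $a/2$ successes. For large $C_1$, (17) shows that all sleepers finish. By (16), at least $J$ jobs finish in total. Since the watchers finish in order, the finished jobs again form an initial segment.

**Listening load.** There are $O(g/s+a)=O(g\Lambda/s)$ watchers per frame. Every frame finishes at least $pg/2$ jobs, so a node's distance $x$ shrinks by a constant factor between beacon readings. Each job therefore needs $O(\Lambda)$ readings of $O(\Lambda^2)$ slots. The load is
$$O(g\Lambda/s+s\Lambda+\Lambda^3).\tag{18}$$

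**Age.** Suppose job $j$ of a frame finishes in data slot $j/p+\delta_j$. For a sleeper, $0\le\delta_j\le g$, and $\delta_j$ is at most its number of awake data slots. By (17), the sleepers have $\sum\delta_j^2\lesssim g^2s\Lambda$.

By data slot $t$, the number of finished jobs is $pt+O(a)$, of which $(1-1/s)pt+O(a)$ are sleepers. So $pt/s+O(a)$ watchers have finished. Watcher $j$ has rank $j/s+O(a)$ among the watchers, and hence $|\delta_j|\lesssim sa$. Summing over all jobs finished in the frame gives
$$\sum_j\delta_j^2\lesssim g^2s\Lambda^3.\tag{19}$$

Let $T'=(1+\beta/g)M/p$. By (16), the $j$th success of a frame occurs in data slot $j/p+O(\sqrt{g\Lambda})$. Also, successes that are $M$ apart in the epoch are separated by $M/p+O(\sqrt{M\Lambda})$ data slots. Thus two consecutive jobs of one node, with displacements $\delta$ and $\delta'$, satisfy
$$|Z-T'|\lesssim|\delta|+|\delta'|+\sqrt{M\Lambda}.$$
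The hypotheses of Lemma 3 follow from (16) and $|\delta|\lesssim g\le M$. Averaging that lemma over the nodes and using (19), we obtain
$$\Delta-\frac M{2p}\lesssim\frac{M\Lambda^2}g+\frac{gs\Lambda^3}M+\Lambda.\tag{20}$$

**Choice of parameters.** Let $C_2$ be a large constant. If $W\ge C_2\Lambda^3$, take
$$w=\frac W{C_2\Lambda},\qquad g=\big\lfloor\min\{w^2,(wM^2)^{1/3}\}\big\rfloor,\qquad s=\lceil g/w\rceil .$$
These values satisfy the constraints on $g$ and $s$. By (18), the load is $O(w\Lambda)$, which is at most $W$ for large $C_2$. By (20),
$$\Gamma\lesssim\Lambda^4\left[M/W^2+(M/W)^{1/3}\right].$$
If $W<C_2\Lambda^3$, then TDMA gives $\Gamma\lesssim M\lesssim\Lambda^6M/W^2$. ∎

## Appendix F: Proof of Theorem 3

Call a node *weak* if $p_i\le p_0-\alpha$ and *strong* if $p_i\ge p_0+\alpha$. Split the nodes into $\lceil\alpha M\rceil$ groups of nearly equal size, each containing a weak and a strong node, and list the groups cyclically. Then, for an integer $\nu$ depending only on $\alpha$, any $\nu$ consecutive jobs include both kinds.

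Use jobs, pointers and epochs as in Appendix E. Let $X_j$ be the number of attempts that job $j$ needs. These are independent geometric variables, and we compare with SF run on the same $X_j$.

**The schedule.** A frame has $\beta=\Theta(\Lambda^2)$ beacon slots and $g=\lceil2\nu\beta/\alpha\rceil$ data slots. Each bit of the pointer occupies $\lceil C\Lambda\rceil$ beacon slots. In each of these slots, the lowest-numbered unfinished strong job transmits if the bit is 1, and the lowest-numbered unfinished weak job transmits if it is 0. A listener decodes by comparing the fraction of acknowledged slots with $p_0$. In a data slot, the lowest-numbered unfinished job transmits.

First suppose that this schedule is executed centrally, and put $T'=\sum_i1/p_i$. Call the epoch good if:

- every beacon decodes correctly;
- the data slots of every frame finish at least $\nu\beta$ jobs;
- every sum of $k\ge M$ consecutive $X_j$, with $j\le F+M$, is within $C\sqrt{k\Lambda}$ of its mean.

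The Azuma–Hoeffding inequality for the first two conditions, and Bernstein's inequality for the third, give probability at least $1-M^{-10}$.

Suppose that, at the start of a frame in a good epoch, every job has had the same number of attempts as under SF. The beacon touches only the first $\nu\beta$ jobs beyond the pointer. The data slots finish all of these and then proceed in order. Neither schedule wastes a slot, so the attempt counts agree again at the end of the frame. By induction, every job finishes in the same frame as under SF.

**Distributed execution.** A frame involves only the first $g'=\nu\beta+g$ jobs beyond the pointer. A node that knows the pointer at the start of a frame, and stays awake, can follow the schedule. Any node that hears a whole frame can decode its pointer and add the number of acknowledgments. It then knows the next pointer.

All nodes know the pointer at the start of an epoch. Whenever a node knows it, with its next job $x$ places ahead, the node sleeps for $\max\{0,\lfloor x/g'\rfloor-2\}$ frames and then stays awake for one frame. If it sleeps at all, its job is still at least $2g'$ places ahead when it wakes. So each node is awake and knows the pointer whenever it is needed. In a good epoch, the distributed execution therefore equals the central one.

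Every frame finishes at least $\nu\beta\ge cg'$ jobs. Each job thus costs $O(\Lambda)$ awake frames of length $O(\Lambda^2)$, and the load is $O(\Lambda^3)$.

**Age.** In a good epoch, each inter-update time is $Z=Z^{\rm SF}+O(\Lambda^2)$, where $Z^{\rm SF}$ is a sum of $M$ consecutive $X_j$. This sum has mean $T'$ and variance
$$v=\sum_i\frac{1-p_i}{p_i^2}=O(M).$$
Hence each interval contributes at most $v+O(\sqrt M\Lambda^2)$ to the expectation in Lemma 3. The third condition of a good epoch gives the hypotheses of that lemma, and it bounds the number of intervals by $(1+o(1))F/T'$. Therefore
$$\Delta_i\le1+\frac{T'}2+\frac v{2T'}+o(1)=\Delta_{\rm SF}+o(1),$$
by (1). ∎
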